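\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Rel}{\mathcal R}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Sharp Singularity-Degree Bounds for SDP--RLT Relaxations\\ of Binary Programs with McCormick Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu proved that the equality-generated SDP--RLT relaxation of a nonempty set $\{x\in\{0,1\}^n:Ax=b\}$ has singularity degree at most $\min\{m,n-m\}$, where $0<m=\rank(A)<n$, and left open the effect of the McCormick inequalities. We prove the bound $\min\{m+k,n-m\}$ when these inequalities are imposed on $k$ of the variables. Only the relaxation needs to be feasible. For $m\ge97$ and every $k$, this bound is sharp up to an absolute additive constant. For the full first-level relaxation and every $m\ge97$, the worst-case singularity degree is exactly $\max\{1,n-m-1\}$. The McCormick inequalities therefore raise the worst case in $n$ variables from $\lfloor n/2\rfloor$ to $n-O(1)$, and a fixed number of linear equations suffices to reach this value. In particular, for the full relaxation, the rank alone controls neither the singularity degree nor the H\"older exponent of an error bound.
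\end{abstract}

\section{Introduction}

When a semidefinite program has no Slater point, facial reduction shrinks its cone step by step until strict feasibility is restored. The least number of steps is the singularity degree, and degree $d$ guarantees a H\"older error bound with exponent $2^{-d}$ \cite{sturm}. It is therefore useful to bound the degree by parameters that can be read from a formulation. We do this for relaxations of binary programs that combine a semidefinite constraint with the first level of the Reformulation--Linearization Technique (RLT) \cite{sa}.

Let $P(A,b):=\{x\in\{0,1\}^n:Ax=b\}$ and $U\subseteq[n]:=\{1,\dots,n\}$. Denote by $\Rel_U(A,b)$ the system
\[
Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0,\qquad \diag(X)=x,\qquad Ax=b,\qquad AX=bx^T,
\]
together with the McCormick inequalities
\[
X_{ij}\ge0,\qquad X_{ij}\le x_i,\qquad X_{ij}\le x_j,\qquad X_{ij}\ge x_i+x_j-1\qquad(i,j\in U,\ i<j),
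\]
which are represented by nonnegative slacks. The choice $U=\emptyset$ gives the \emph{equality-generated} relaxation, and $U=[n]$ gives the \emph{full} relaxation. We study the extremal quantity
\[
s(n,m,k):=\max\{\sd(\Rel_U(A,b)):\ \rank(A)=m,\ |U|=k,\ \Rel_U(A,b)\ne\emptyset\}.
\]

Hu \cite{hu} determined the worst case for $U=\emptyset$ under the assumption $P(A,b)\neq\emptyset$: it is $\min\{m,n-m\}$ for $0<m<n$. The full relaxation is set aside in \cite[Section~3.1]{hu} as a separate problem. Our main result has three parts. For $0<m<n$ and $0\le k\le n$,
\begin{align}
s(n,m,k)&\le\min\{m+k,\ n-m\},\label{eq:main1}\\
s(n,m,k)&\ge\min\{m+k-54,\ n-m-1\}&&\text{if }m\ge97,\label{eq:main2}\\
s(n,m,n)&=\max\{1,\ n-m-1\}&&\text{if }m\ge\min\{97,\ n-m-1\}.\label{eq:main3}
\end{align}
For $k=0$, inequality \eqref{eq:main1} is Hu's bound without the hypothesis $P(A,b)\ne\emptyset$, which is NP-hard to check. Equation \eqref{eq:main3} is the sharp rank--nullity bound for the full relaxation. Maximizing over $m$ gives $(n+k)/2-O(1)$. For the full relaxation with $n\ge3$, the maximum lies between $n-98$ and $n-2$. All our lower bounds use integer matrices $A$ and $b=0$. For $n\ge160$, the value $n-98$ is attained by $97$ equations with $P(A,0)=\{0\}$.

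Most of the work is in the lower bound. We construct a long chain of variables subject to two linear equations with periodic coefficients. If a prescribed set of McCormick inequalities is tight, facial reduction identifies neighboring variables of the chain, but it can do so only one pair at a time. A suitable positive combination of the prescribed inequalities has bounded rank modulo the equations $\diag(X)=x$. This allows a bounded number of further linear equations to make all of them tight.

\paragraph{Relation to prior work.}
Facial reduction is due to Borwein and Wolkowicz \cite{bw}, and singularity degree to Sturm \cite{sturm}. For Shor relaxations of binary sets, Hu \cite{hushor} showed that linear constraints give degree at most one, whereas $n$ quadratic equations can give degree $n$. Tanigawa \cite{tanigawa} obtained linear growth for matrix completion by a chain construction. These examples of high degree, like those of \cite{hu}, use a number of defining equations that grows with the degree. Ours use only $97$ linear equations in addition to binarity.

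The partial-polyhedrality bound of Louren\c co, Muramatsu, and Tsuchiya \cite{lmt}, applied on the face determined by $Ax=b$, gives at most $n-m+1$ steps. The upper bound in \eqref{eq:main3} thus saves at most two steps, and the main point is that it is attained with $m$ fixed. Lemma~\ref{lem:greedy}(b) is in the spirit of \cite{lmt}. From \cite{hu} we take the absorption of the equality step in Lemma~\ref{lem:greedy}(a), the Vandermonde--Hankel mechanism of Section~\ref{sec:poly}, and the induction in Lemma~\ref{lem:diag}. The staircases of Section~\ref{sec:stair} resemble the regular facial-reduction sequences used by Pataki \cite{pataki}. We prove the versions of these ingredients that we need.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:tools} develops tools for bounding the number of facial-reduction steps. Section~\ref{sec:construction} contains the construction. Section~\ref{sec:upper} proves the upper bounds and completes the proof of \eqref{eq:main1}--\eqref{eq:main3}.

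\section{SDP--RLT relaxations and facial reduction}\label{sec:prelim}

\subsection{Notation}

Put $r:=n-m$ and
\[
\V:=\{(h,x)\in\R^{n+1}:Ax=hb\}.
\]
For a feasible relaxation, $\dim\V=r+1$. We regard $h$ and the \emph{variables} $x_i$ as linear forms. The unit vectors are $e_0,\dots,e_n$, where $e_0$ corresponds to $h$.

For vectors $p,q$, write $p\circ q:=\frac12(pq^T+qp^T)$ and $p^2:=pp^T$. For subspaces, $\W\circ\W'$ is the span of all such products. The pairing of a symmetric matrix $M$ with a quadratic form $Q$ is denoted by $M[Q]$. Thus, for linear forms $\ell,\ell'$,
\[
(p\circ q)[\ell\ell']=\tfrac12\bigl(\ell(p)\ell'(q)+\ell(q)\ell'(p)\bigr).
\]
We say that $M$ \emph{annihilates} $Q$ if $M[Q]=0$.

The \emph{arrow forms} are the forms $x_i(h-x_i)$. We write $Q\equiv Q'$ if $Q-Q'$ agrees on $\V$ with a linear combination of arrow forms. A \emph{McCormick product} is a form $\ell\ell'$ with $\ell\in\{x_i,h-x_i\}$, $\ell'\in\{x_j,h-x_j\}$, and $i\ne j$. Let $\Pi_U$ be the set of those with $i,j\in U$. Then $\Rel_U(A,b)$ consists of the positive semidefinite $Y\in\V\circ\V$ that satisfy $Y[h^2]=1$, annihilate the arrow forms, and are nonnegative on $\Pi_U$. For any two variables,
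\begin{equation}\label{eq:product}
x(h-x')\equiv\tfrac12(x-x')^2+\tfrac12h(x-x').
\end{equation}
The letter $C$ denotes a sufficiently large positive number, which may change between occurrences.

\subsection{Facial reduction with slack variables}

The ambient cone is $\mathbb S^{n+1}_+\times\R_+^{\Pi_U}$. Its faces are
\[
F(\X,I):=\{(Y,s):Y\succeq0,\ \range(Y)\subseteq\X,\ s\ge0,\ s_\pi=0\text{ for }\pi\in I\},
\]
where $\X$ is a subspace and $I\subseteq\Pi_U$. Let $L$ be the affine space defined by the equations of a feasible relaxation, including $s_\pi=Y[\pi]$. Its linear span is obtained by dropping $Y[h^2]=1$. Hence
\[
(Q,\lambda)\in L^\perp\quad\Longleftrightarrow\quad Q+\sum_{\pi\in\Pi_U}\lambda_\pi\pi\equiv0.
\]
A \emph{certificate} for $F(\X,I)$ is a pair $(Q,\lambda)\in L^\perp$ with $Q\ge0$ on $\X$ and $\lambda_\pi\ge0$ for $\pi\notin I$. It exposes the face $F(\X',I')$, where
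\[
\X'=\{p\in\X:Q(p)=0\},\qquad I'=I\cup\{\pi:\lambda_\pi>0\}.
\]
Since $Q\ge0$ on $\X$, every matrix in $\X'\circ\X$ annihilates $Q$.

A facial-reduction step replaces a face by a strictly smaller one exposed in this way. Such a step exists until the minimal face containing the feasible set is reached \cite{bw}. For that face, $\X$ is the range of a feasible matrix of maximum rank, and $I$ is the set of products annihilated by all feasible matrices. The \emph{singularity degree} $\sd$ is the least number of steps leading from the ambient cone to the minimal face.

\section{Facial-reduction tools}\label{sec:tools}

\subsection{Greedy sequences}

The sum of two certificates exposes the intersection of their faces. Hence each face has a smallest subface exposed by a certificate, and all its certificates are orthogonal to that subface. Starting from $F_0:=F(\V,\emptyset)$ and always passing to this subface gives the \emph{greedy sequence} $F_0\supsetneq\dots\supsetneq F_d$, which ends at the minimal face. Write $F_j=F(\X_j,I_j)$, and let $(Q_j,\lambda_j)$ be the certificate used in step $j$.

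\begin{lem}\label{lem:greedy}
The greedy sequence has the following properties.
\begin{enumerate}
\item[(a)] $\sd(\Rel_U(A,b))\le\max\{1,d\}$.
\item[(b)] $\X_j\subsetneq\X_{j-1}$ for $1\le j<d$.
\item[(c)] Suppose that $1\le j\le d$, $(Q,\lambda)\in L^\perp$, $\lambda\ge0$, and $CQ_j+Q\ge0$ on $\X_{j-1}$. Then $Q$ vanishes on $\X_j$, and $\lambda$ is supported in $I_j$.
\item[(d)] If $d\ge2$ and $\X_d=\X_{d-1}$, then the projection of $\X_d$ onto the coordinates $\{0\}\cup U$ has dimension at least three.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $P$ be the orthogonal projector onto $\V$. The form $p\mapsto Q_1(Pp)+\|p-Pp\|^2$ is nonnegative and agrees with $Q_1$ on $\V$. Together with $\lambda_1$, it exposes $F_1$ from the ambient cone. If $d=0$, the form $\|p-Pp\|^2$ exposes $F_0$.

(b) Suppose $\X_j=\X_{j-1}$. Since $\lambda_j$ is positive on $I_j\setminus I_{j-1}$, the pair $C(Q_j,\lambda_j)+(Q_{j+1},\lambda_{j+1})$ is a certificate for $F_{j-1}$. It is not orthogonal to $F_j$, a contradiction.

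(c) Both $(Q_j,\lambda_j)$ and $C(Q_j,\lambda_j)+(Q,\lambda)$ are certificates for $F_{j-1}$. Hence $(Q,\lambda)$ is orthogonal to $F_j$.

(d) Suppose that the dimension is at most two. Take $\ell\ell'\in I_d\setminus I_{d-1}$ and a feasible $Y$ with range $\X_d$. The restrictions to $\X_d$ of $h$ and the $x_i$, $i\in U$, span a space of dimension at most two, on which $Y$ defines an inner product. We have
\[
Y[\ell\ell']=0,\qquad Y[h\ell]=Y[\ell^2],\qquad Y[h\ell']=Y[\ell'^2].
\]
If neither $\ell$ nor $\ell'$ vanishes on $\X_d$, they form an orthogonal basis, and $h=\ell+\ell'$ on $\X_d$. Thus some $\varphi\in\{\ell,\ell',h-\ell-\ell'\}$ vanishes on $\X_d=\X_{d-1}$. It follows that $CQ_{d-1}-\varphi^2\ge0$ on $\X_{d-2}$. Now
\[
\ell^2\equiv\ell\ell'+\ell(h-\ell'),\qquad (h-\ell-\ell')^2\equiv\ell\ell'+(h-\ell)(h-\ell'),
\]
and similarly for $\ell'^2$. Part (c) with $Q=-\varphi^2$ gives $\ell\ell'\in I_{d-1}$, a contradiction.
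\end{proof}

\subsection{Staircases}\label{sec:stair}

Call $M\in\V\circ\V$ \emph{admissible} if it annihilates the arrow forms and is nonnegative on all McCormick products. It need not be positive semidefinite.

A \emph{staircase of length $d$ over} a subspace $\W_0\subseteq\V$ consists of directions $g_1,\dots,g_d\in\V$, linearly independent modulo $\W_0$, and admissible matrices
\begin{equation}\label{eq:stair}
M_j\in g_j^2+\W_{j-1}\circ\W_{j+1}\quad(1\le j<d),\qquad \W_j:=\W_0+\spn\{g_1,\dots,g_j\}.
\end{equation}
We call $M_j$ the \emph{matrix of} $g_j$; the last direction needs no matrix. The staircase is \emph{complete} if $\W_d=\V$. The form \eqref{eq:stair} is preserved when we add to $M_j$ an element of $\W_0\circ\W_1$ or a multiple of an earlier $M_i$. We use this freedom to make products nonnegative.

\begin{lem}\label{lem:stair}
Suppose that $\W_0$ is the subspace of the minimal face of $\Rel_U(A,b)$, and that there is a staircase of length $d\ge1$ over $\W_0$. Then $\sd(\Rel_U(A,b))\ge d$. If, in addition, an admissible $M_0\in\W_0\circ\W_1$ is positive on a product in $\Pi_U$ that all feasible matrices annihilate, then $\sd(\Rel_U(A,b))\ge d+1$.
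\end{lem}

\begin{proof}
Put $g_0:=0$, and put $M_0:=0$ if no such matrix is given. We claim that the face $F(\X,I)$ reached after $t\le d$ steps of any sequence satisfies
\[
\W_{d-t}\subseteq\X,\qquad M_j[\pi]=0\quad\text{for }\pi\in I\text{ and }0\le j\le\min\{d-t,d-1\}.
\]
This is clear for $t=0$. Assume it for some $t<d$, and let $(Q,\lambda)$ expose the next face $F(\X',I')$. This face contains the feasible set, so $\W_0\subseteq\X'$.

Treat $j=0,1,\dots,d-t-1$ in order. At stage $j$ we know that $\W_{\max\{j-1,0\}}\subseteq\X'$ and $\W_{j+1}\subseteq\X$. Hence $M_j-g_j^2\in\X'\circ\X$, and
\[
0=M_j\Bigl[Q+\sum_\pi\lambda_\pi\pi\Bigr]=Q(g_j)+\sum_{\pi\notin I}\lambda_\pi M_j[\pi].
\]
All terms on the right are nonnegative. Thus $g_j\in\X'$, and $M_j$ annihilates the products in $I'$. This proves the claim.

After fewer than $d$ steps, $\X$ still contains $g_1$, so the face is not minimal. After $d$ steps, $I$ still omits every product on which $M_0$ is positive.
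\end{proof}

\subsection{Polynomial blocks}\label{sec:poly}

We specify instances parametrically. A \emph{model} is a vector space $\V$ with linear forms $h,x_1,\dots,x_n$ spanning its dual, and a vector $p_0$ at which $h=1$ and all variables vanish. These forms identify $\V$ with $\R e_0\oplus\ker A$, where $\rank(A)=n+1-\dim\V$. We \emph{extend} a model by adding new directions, on which all old forms vanish, and new variables. A matrix $p\circ q$ with a new direction as a factor annihilates all old quadratic forms.

Let $y$ be a variable, and let $p\mapsto u_p(t)$ be a linear map from $\V$ to Laurent polynomials. Write $u(\nu)$ for the linear form $p\mapsto u_p(\nu)$. The associated \emph{block of size $e$} consists of the variables $z_\nu:=y+u(\nu)$, $\nu=1,\dots,e$. If $M$ annihilates $y(h-y)$, then
\[
M[z_\nu(h-z_\nu)]=\rho_M(\nu),\qquad \rho_M(t):=M\bigl[(h-2y)u(t)-u(t)^2\bigr].
\]
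We call $\rho_M$ the \emph{residual} of $M$. If $h(p)=y(p)=0$, then
\begin{equation}\label{eq:residual}
\rho_{p\circ q}(t)=-u_p(t)\bigl(u_q(t)+y(q)-\tfrac12h(q)\bigr).
\end{equation}

\begin{lem}\label{lem:block}
Let $Y\succeq0$ annihilate the arrow forms of $y,z_1,\dots,z_e$. If $u$ maps $\range(Y)$ into $\spn\{t,\dots,t^a\}$ and $2a\le e$, then $u$ vanishes on $\range(Y)$.
\end{lem}

\begin{proof}
The polynomial $\rho_Y$ has degree at most $e$ and vanishes at $0,1,\dots,e$, so it is zero. Suppose that $j\ge1$ is the largest degree attained by $u$ on $\range(Y)$, and let $\ell$ be the coefficient form of $t^j$. The coefficient of $t^{2j}$ in $\rho_Y$ is then $-Y[\ell^2]<0$, a contradiction.
\end{proof}

A single block suffices when there are many equations. The next result adapts the Vandermonde example of \cite{hu} by allowing constant polynomials.

\begin{prop}\label{prop:vandermonde}
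If $2\le r\le m+1$, there is an integer matrix $A$ of rank $m$ and nullity $r$ such that $\sd(\Rel_U(A,0))\ge r-1$ for every $U$.
\end{prop}

\begin{proof}
Let $\V$ have basis $p_0,p_1,f_1,\dots,f_{r-1}$. Let $(h,y,u)$ take the values $(1,0,0)$, $(1,1,0)$, and $(0,0,t^a)$ at $p_0$, $p_1$, and $f_a$, respectively. The variables are $y$ and a block of size $n-1\ge2(r-1)$. The matrices $p_0^2,p_1^2$ are feasible, so Lemma~\ref{lem:block} shows that the minimal face has subspace $\W_0=\spn\{p_0,p_1\}$.

Put $f_0:=p_1-p_0$ and $H_l:=f_l^2-f_{l-1}\circ f_{l+1}$ for $1\le l\le r-2$. By \eqref{eq:residual}, these matrices annihilate the arrow forms. By \eqref{eq:product},
\begin{equation}\label{eq:H1}
H_1[x(h-x')]=\tfrac12\bigl(x(f_1)-x'(f_1)\bigr)^2,
\end{equation}
which is positive for distinct variables $x,x'$. The matrix $p_0^2+p_1^2$ annihilates these products and is positive on the others. Thus $M_1:=H_1+C(p_0^2+p_1^2)$ and $M_l:=H_l+CM_1$, $l\geq2$, make $f_1,\dots,f_{r-1}$ a staircase. Apply Lemma~\ref{lem:stair}.
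\end{proof}

\section{A high-singularity-degree relaxation with few equations}\label{sec:construction}

Fix integers $N\ge10$ and $J\ge0$. We build three models, each extending the preceding one. The first has two equations and a complete staircase. All but thirteen of its staircase directions are eliminated if one quadratic equation $G=0$ is imposed. The second model eliminates these thirteen directions as well. The third enforces $G=0$ through linear equations. The staircase remains complete throughout.

\subsection{A chain governed by two equations}

Define $c_l\in\mathbb Z^2$ by $c_{l+5}=-c_l$ and
\[
c_0=(6,0),\quad c_1=(4,4),\quad c_2=(0,6),\quad c_3=(-3,6),\quad c_4=(-6,3).
\]
These vectors satisfy
\begin{equation}\label{eq:decagon}
\det(c_{l-1},c_l)>0,\qquad c_l-c_{l-1}\text{ is a positive multiple of }c_{l+2}.
\end{equation}
Indeed, for $l=1,\dots,5$ the determinants are $24,24,18,27,18$, and the multipliers are $\frac23,\frac23,\frac12,\frac34,\frac12$.

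The first model has \emph{chain variables} $x_1,\dots,x_N$ and seven \emph{terminal variables} $x_\tau$, $\tau\in T$. Let $A_1$ be the two-row matrix whose chain columns are
\[
a_j:=c_j-c_{j-1}\quad(1\le j<N),\qquad a_N:=-c_{N-1},
\]
and whose terminal columns are three copies of $c_0$, two copies of $c_1$, and two copies of $-c_0-c_1$. We let $A_1$ act on $(h,x)$ by ignoring $h$ and put $\V_1:=\ker A_1$. Thus $\dim\V_1=N+6$. The columns sum to zero, so $\V_1$ contains $p_0:=e_0$ and the all-ones vector $p_1$. Set
\[
y:=x_N,\qquad \W_0:=\spn\{p_0,p_1\},\qquad f_0:=p_1-p_0.
\]
A \emph{transversal} is the incidence vector of three terminals with distinct columns. The transversals span the five-dimensional kernel of the terminal columns.

With $\omega(t):=(t^2-4)^2(t^2-49)^2$, define
\begin{equation}\label{eq:G}
G:=\sum_{1\le j<i\le N}\omega(i-j)\,x_i(h-x_j)+\sum_{i=8}^N\sum_{\tau\in T}x_i(h-x_\tau)+\sum_{j=1}^{N-1}x_N(h-x_j).
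\end{equation}
Call a positive semidefinite matrix with range in a model \emph{tight} if it annihilates the arrow forms and every product that has a positive coefficient in \eqref{eq:G}.

Put $\Delta_l:=x_l-x_{l+1}$ for $1\le l<N$. These forms are independent on $\V_1$, because the terminal columns span $\R^2$. Let $g_1,\dots,g_5$ be the points $e_0+\xi$ for five independent transversals $\xi$. For $1\le l<N$, choose $g_{5+l}\in\V_1$ at which $\Delta_l=1$ and all other $\Delta_j$ vanish. In the notation of \eqref{eq:stair},
\[
\W_{5+l}=\{p\in\V_1:\Delta_j(p)=0\text{ for all }j>l\}\qquad(0\le l<N).
\]

\begin{lem}\label{lem:collapse}
Every tight matrix of $\V_1$ has range in $\W_{13}$.
\end{lem}

\begin{proof}
Let $Y$ be tight, and put $\delta_j:=Y[h\Delta_j]$. We show that $\Delta_l$ vanishes on $\range(Y)$ for $l=N-1,N-2,\dots,9$. Assume that $x_{l+1}=\dots=x_N$ on $\range(Y)$, and put $i:=l-1\ge8$. Summing over all variables, we have
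\[
\sum_j a_j\,Y[x_i(h-x_j)]=0.
\]
Among the terminals and the indices $j\le i$, only $j=i-2$ and $j=i-7$ can contribute. Both columns are parallel to $c_i$ by \eqref{eq:decagon}. For the other indices, use
\[
x_i(h-x_j)=x_j(h-x_i)+h(x_i-x_j).
\]
The products $x_l(h-x_i)$ and $x_N(h-x_i)$ occur in $G$. Hence $Y[x_i(h-x_j)]$ equals $\delta_i$ for $j=l$, and $\delta_i+\delta_l$ for $j>l$. These indices contribute
\[
a_l\delta_i-c_l(\delta_i+\delta_l)=-c_i\delta_i-c_l\delta_l.
\]
Since $c_i$ and $c_l$ are independent, $\delta_l=0$. Finally, $\Delta_l^2\equiv h\Delta_l+2x_{l+1}(h-x_l)$, so $Y[\Delta_l^2]=0$.
\end{proof}

\begin{lem}\label{lem:chain}
The directions $g_1,\dots,g_{N+4}$ form a complete staircase of $\V_1$ whose matrices annihilate $G$. Moreover, $M_1=g_1^2$, and $M_j\in\W_j\circ\W_j$ for $j\le13$.
\end{lem}

\begin{proof}
Take $M_j:=g_j^2$ for $j\le5$. We construct $M_{5+l}$ for $1\le l\le N-2$.

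\emph{Chain columns.} Let $\theta_i$ be the $0/1$ vector with ones at $h$, at the terminals, and at $x_1,\dots,x_i$. Then $A_1\theta_i=c_i$ for $i<N$. Put $S_i:=\{i-2,i-7\}$ for $i\ge8$ and $S_i:=T$ for $i\le7$. As $s$ ranges over the nonnegative vectors supported on $S_i$, the vector $A_1s$ ranges over the line $\R c_i$ if $i\ge8$, and over $\R^2$ if $i\le7$. We seek a matrix
\[
M=\sum_{i=1}^{l}\delta_i\theta_i^2-2\sum_{i=1}^{l+1}e_i\circ s_i,\qquad \delta_l=1,\quad \delta_i\ge0,\quad s_i\ge0\text{ supported on }S_i,
\]
whose chain columns lie in $\V_1$. With $s_i:=0$ for $i>l+1$, this means
\begin{equation}\label{eq:row}
A_1s_i=\sum_{j=i}^{l}\delta_jc_j-(s_{i+2})_i\,a_{i+2}-(s_{i+7})_i\,a_{i+7}\qquad(1\le i\le l+1),
\end{equation}
where terms with an index above $l+1$ are absent. Denote the right-hand side by $R_i$. Equation $i$ can be solved for $s_i$ whenever $i\le7$ or $R_i\in\R c_i$.

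If $l\le8$, put $s_{l+1}:=0$. If $l\ge9$, put
\[
s_{l+1}:=\varepsilon(e_{l-1}+e_{l-6}),\qquad \varepsilon:=\frac{\det(c_{l-1},c_l)}{\det(c_{l-1},a_{l+1})}.
\]
Here $\varepsilon>0$ by \eqref{eq:decagon}, since $a_{l+1}$ is a positive multiple of $-c_{l-2}$. In both cases equation $l+1$ holds, and equation $l$ can be solved because $R_l=c_l$. For $l\ge9$, the choice of $\varepsilon$ also gives
\[
R_{l-1}=\delta_{l-1}c_{l-1}+c_l-\varepsilon a_{l+1}\in\R c_{l-1}\qquad\text{for every }\delta_{l-1}.
\]
Now treat $i=l-1,\dots,1$ in order. If $i\ge9$, choose $\delta_i$ so that $\det(c_{i-1},R_{i-1})=0$. This condition involves only $\delta_i$ and quantities already chosen, and the coefficient of $\delta_i$ is nonzero. If $i\le8$, put $\delta_i:=0$. Then solve equation $i$ for $s_i$. Some $\delta_i$ with $i<l$ may be negative. By induction on $l$, adding large multiples of the solutions for $1,\dots,l-1$ corrects this without changing $\delta_l$ or $s_{l+1}$.

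For chain indices $i,j$ and $\tau\in T$,
\[
M[x_i(h-x_j)]=\sum_{i\le a<j}\delta_a+(s_i)_j+(s_j)_i,\qquad M[x_i(h-x_\tau)]=(s_i)_\tau,
\]
where $\delta_a:=0$ for $a>l$. These values are nonnegative. They vanish for $j=i$ and on all products occurring in $G$; note that $s_N=0$. Since $\Delta_j(s_i)=0$ for all $j\ge l$, we also have
\begin{equation}\label{eq:shape}
M[\Delta_l^2]=1,\qquad M[\Delta_l\Delta_{l+1}]=M[\Delta_{l+1}^2]=0,\qquad M[\Delta_j\ell]=0\quad(j>l+1)
\end{equation}
for every linear form $\ell$. If $l\le8$, the last equality holds for $j=l+1$ too.

\emph{Terminal entries.} Let $P$ be a projection onto $\V_1$ along a two-dimensional space of terminal coordinates. The matrix $PMP^T$ lies in $\V_1\circ\V_1$ and has the same chain columns as $M$. Replacing $M$ by it preserves all the values just computed. By \eqref{eq:shape}, it has the form \eqref{eq:stair} for $j=5+l$, and it lies in $\W_{5+l}\circ\W_{5+l}$ if $l\le8$.

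For each terminal $\tau$, choose transversals $\xi,\xi'$ that meet only in $\tau$. The matrix $\xi\circ\xi'$ has zero chain columns, has value $-1$ on the arrow form of $x_\tau$, and annihilates the other arrow forms. Adding multiples of these matrices makes $M$ annihilate all arrow forms. Finally, add
\[
C\Bigl(p_0^2+p_1^2+\sum_{\xi\text{ transversal}}(e_0+\xi)^2\Bigr).
\]
This matrix annihilates the arrow forms and the products $x_i(h-x')$ in which $x_i$ is a chain variable. It is positive on all other products, since a transversal can contain any given terminal and avoid any other given one. The resulting matrix is therefore admissible and annihilates $G$. All added terms lie in $\W_5\circ\W_5$, so it retains the required form.
\end{proof}

We next record that $G$ has bounded rank modulo the arrow forms. A \emph{difference form} is a linear combination of the forms $\tilde x:=x-y$, where $x$ is a variable of $\V_1$. Difference forms vanish on $p_0$, on $p_1$, and on all directions added later.

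\begin{lem}\label{lem:lowrank}
There are difference forms $\alpha,\beta$ and a sum $R$ of six products of difference forms such that
\[
G\equiv h\alpha+(h-2y)\beta-R,\qquad |\alpha(g_1)|>1.
\]
\end{lem}

\begin{proof}
Subtracting the arrow forms of $x$ and $y$ gives $\tilde x^2\equiv(h-2y)\tilde x$. Together with \eqref{eq:product}, this yields
\[
x_i(h-x_j)\equiv\tfrac12h(x_i-x_j)+\tfrac12(h-2y)(\tilde x_i+\tilde x_j)-\tilde x_i\tilde x_j.
\]
Sum this identity with the weights in \eqref{eq:G}. The first terms give $h\alpha$, where $\alpha(g_1)=-\frac32(N-7)$.

It remains to consider the terms $\tilde x_i\tilde x_j$. Squares $\tilde x_i^2$ can be absorbed into $(h-2y)\beta$. Up to such squares, the first sum in \eqref{eq:G} contributes $\frac12\sum_{i,j=1}^N\omega(i-j)\tilde x_i\tilde x_j$. This is a combination of the products $m_am_b$ with $a+b\le8$, where $m_a:=\sum_{i=1}^Ni^a\tilde x_i$. Each has a factor among $m_0,\dots,m_4$, so five products suffice. The second sum contributes one product. The third contributes none, because $\tilde x_N=0$.
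\end{proof}

\subsection{Eliminating the remaining directions}

Put $D:=J+42$ and $f_{J+3j}:=g_j$ for $1\le j\le14$. For each other index $1\le a\le D$, add a new direction $f_a$. On the resulting space $\V_2$, define $u$ by
\[
u_{f_a}:=t^a\quad(1\le a\le D),\qquad u_{p_0}=u_{p_1}=u_{g_j}:=0\quad(j\ge15),
\]
and add the associated block of size $2D-2$. This extension has $J+28$ new directions and $2J+82$ new variables. The forms span the dual of $\V_2$, because a polynomial of degree less than $D$ is determined by its values at the nodes. Every variable equals $y$ on $\W_0$.

\begin{lem}\label{lem:second}
Every tight matrix of $\V_2$ has range in $\W_0$. The directions
\[
f_1,\dots,f_D,\ g_{15},\dots,g_{N+4}
\]
form a complete staircase over $\W_0$ whose matrices annihilate $G$. On every form $\alpha\ell$, where $\ell$ is a linear form of $\V_1$, the matrices of $f_1,\dots,f_{J+2}$ vanish and the matrix of $g_1=f_{J+3}$ agrees with $g_1^2$.
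\end{lem}

\begin{proof}
Projecting a tight matrix $Y$ along the new directions gives a tight matrix of $\V_1$. By Lemma~\ref{lem:collapse}, $\range(Y)\subseteq\W_0+\spn\{f_1,\dots,f_{D-1}\}$. Lemma~\ref{lem:block} now gives the first assertion.

For $1\le c\le2D-2$, put
\[
B_c:=f_a\circ f_b,\qquad a=\lceil c/2\rceil-1,\quad b=\lfloor c/2\rfloor+1.
\]
The indices $0,J+3,J+6,\dots,D$ of the old vectors differ by at least three, whereas $b-a\in\{1,2\}$. Hence $B_c$ has a new factor and annihilates all quadratic forms of $\V_1$. By \eqref{eq:residual}, its residual has degree exactly $c$ and no constant term. The residuals of $B_1,\dots,B_c$ therefore span $\spn\{t,\dots,t^c\}$.

For $f_1$, take $H_1=f_1^2-f_0\circ f_2$, which has zero residual. For $f_l$ with $1<l<D$, start with $f_l^2$ if this direction is new, and with its matrix from Lemma~\ref{lem:chain} otherwise. In the second case $f_l=g_j$ with $j\le13$, so the matrix lies in $\W_j\circ\W_j$. In both cases the residual lies in $\spn\{t,\dots,t^{2l}\}$. Cancel it using $B_1,\dots,B_{2l}$. These terms have $a\le l-1$ and $b\le l+1$, as \eqref{eq:stair} requires.

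For $g_j$ with $j\ge14$, start with its matrix from Lemma~\ref{lem:chain}. Use $B_1,\dots,B_{2D-2}$ to make the residual vanish at the $2D-2$ nodes.

All matrices now annihilate the arrow forms and $G$, and are nonnegative on the old products. By \eqref{eq:H1}, the matrix $H_1+C(p_0^2+p_1^2)$ is admissible and is positive on every product involving a new variable. Take it as the matrix of $f_1$, and add a large multiple of it to each later matrix. The last assertion holds because $p_0^2$, $p_1^2$, and all terms with a new factor annihilate $\alpha\ell$.
\end{proof}

\subsection{Enforcing the quadratic equation}

Extend $\V_2$ to $\V_3$ by twenty directions $p_2,f'_1,\dots,f'_{19}$. Let $v,\eta_1,\dots,\eta_{19}$ be their coordinate forms, which vanish on $\V_2$. Put $\eta:=\eta_1$ and $f'_0:=f_0$. We first add four variables,
\[
v,\qquad w:=\tfrac23(y+v)-\eta,\qquad v':=v+\alpha,\qquad w':=w+\alpha.
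\]
The arrow forms of $v'$ and $w'$ differ from those of $v$ and $w$ by
\[
\Gamma_v:=\alpha(h-2v-\alpha),\qquad \Gamma_w:=\alpha(h-2w-\alpha),
\]
respectively. Since $3w-2v=2y-3\eta$,
\begin{equation}\label{eq:orient}
3\Gamma_w-2\Gamma_v=-h\alpha+2(h-2y)\alpha+6\alpha\eta-\alpha^2.
\end{equation}
This identity lets us replace the term $h\alpha$ of $G$ by terms that a block can produce.

Define a functional on Laurent polynomials by
\[
\mu(\varphi):=\sum_{\nu=1}^{57}\mu_\nu\varphi(\nu),\qquad \mu_\nu:=(-1)^{\nu-1}\binom{57}{\nu}.
\]
The finite-difference identities give $\mu(1)=1$, $\mu(t^c)=0$ for $1\le c\le56$, and $\mu(t^{57})\ne0$. Thus the bilinear form $\mu(\varphi\psi)$ is nondegenerate on the $18$-dimensional space $\spn\{t^{20},\dots,t^{37}\}$. It vanishes on the $9$-dimensional subspace $\spn\{t^{20},\dots,t^{28}\}$. The larger space therefore has a basis $\varphi_1,\psi_1,\dots,\varphi_9,\psi_9$ with
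\[
\mu\Bigl(\Bigl(\sum_{i=1}^9(a_i\varphi_i+b_i\psi_i)\Bigr)^2\Bigr)=\sum_{i=1}^9a_ib_i\qquad(a_i,b_i\in\R).
\]
After relabeling, we may assume that $\varphi_9$ has degree $37$.

Put
\[
\chi(t):=-3\alpha t^{-1}+\beta+2\alpha+3\mu(t^{-1})\alpha,
\]
so that $\mu(\chi)=\beta+2\alpha$. The form $\alpha^2-\mu(\chi^2)$ is quadratic in $\alpha,\beta$, and is therefore a sum of two products. By Lemma~\ref{lem:lowrank}, there are difference forms with
\[
R+\alpha^2-\mu(\chi^2)=\sum_{i=1}^8\ell_i\ell'_i.
\]
Let $\gamma$ be the coefficient form of $t$ in $u$, and define
\[
u'(t):=\chi(t)+\sum_{a=1}^{19}\eta_at^a+\sum_{i=1}^8\bigl(\ell_i\varphi_i(t)+\ell'_i\psi_i(t)\bigr)+\gamma\varphi_9(t).
\]
The last variables of the model form the block $z'_\nu:=y+u'(\nu)$, $\nu=1,\dots,57$. Together with $v$, they determine the twenty new coordinates, so $\V_3$ is a model. From now on, residuals refer to $u'$. Note that $u'_{f'_a}=t^a$ for $a\ge1$, that $u'_{f_1}=\varphi_9$, and that $u'$ vanishes on
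\[
\W'_0:=\spn\{p_0,p_1,p_2\}.
\]

\begin{lem}\label{lem:enforce}
The form $\sum_\nu\mu_\nu z'_\nu(h-z'_\nu)-G$ is a linear combination of $\Gamma_v$, $\Gamma_w$, and the arrow forms of $\V_2$.
\end{lem}

\begin{proof}
The exponents in $u'$ lie in the three ranges $\{-1,0\}$, $\{1,\dots,19\}$, and $\{20,\dots,37\}$. Products from different ranges, and products within the middle range, have exponents in $\{1,\dots,56\}$, with the single exception $t^{-1}\cdot t$. Hence
\[
\mu(u')=\beta+2\alpha,\qquad \mu(u'^2)=\mu(\chi^2)-6\alpha\eta+\sum_{i=1}^8\ell_i\ell'_i=R+\alpha^2-6\alpha\eta.
\]
It follows that
\[
\sum_\nu\mu_\nu z'_\nu(h-z'_\nu)=y(h-y)+(h-2y)(\beta+2\alpha)+6\alpha\eta-\alpha^2-R.
\]
Now apply \eqref{eq:orient} and Lemma~\ref{lem:lowrank}.
\end{proof}

Divide the variables into three \emph{classes}: $\{v,v'\}$, $\{w,w'\}$, and all the others. On $\W'_0$, the variables in these classes equal $v$, $w$, and $y$, respectively. Let $U_0$ index $v$, $w$, and the $N+7$ variables of $\V_1$.

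\begin{lem}\label{lem:face}
For every $U\supseteq U_0$, the minimal face of the relaxation of $\V_3$ has subspace $\W'_0$. Every feasible matrix annihilates $y(h-w)$, and the only binary feasible point is $0$.
\end{lem}

\begin{proof}
Let $Y$ be feasible. Lemma~\ref{lem:enforce} gives $Y[G]=0$. The products in $G$ belong to $\Pi_U$, so $Y$ annihilates each of them. By Lemma~\ref{lem:second}, $\range(Y)\subseteq\W'_0+\spn\{f'_1,\dots,f'_{19}\}$. Lemma~\ref{lem:block} then gives $\range(Y)\subseteq\W'_0$. On this space $3w=2(y+v)$, which has no nonzero binary solution. Moreover,
\[
2Y[y(h-w)]+2Y[v(h-w)]=3Y[w(h-w)]=0,
\]
and both terms on the left are nonnegative.

Conversely, let $Y^*$ be the average of $p^2$ over the four points $p\in\W'_0$ with $h=1$ and $y,v\in\{0,1\}$. It has range $\W'_0$. It annihilates the arrow forms, since $Y^*[hw]=Y^*[w^2]=\frac23$. Its value on each McCormick product of $y$ and $v$ is $\frac14$. For $x\in\{y,v\}$,
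\begin{equation}\label{eq:Ystar}
Y^*[xw]=\tfrac12,\quad Y^*[(h-x)w]=\tfrac16,\quad Y^*[(h-x)(h-w)]=\tfrac13,\quad Y^*[x(h-w)]=0.
\end{equation}
Thus $Y^*$ is feasible.
\end{proof}

\begin{lem}\label{lem:third}
The directions $f'_1,\dots,f'_{19}$, followed by those of Lemma~\ref{lem:second}, form a complete staircase of $\V_3$ over $\W'_0$. There is also an admissible $M_0\in\W'_0\circ(\W'_0+\R f'_1)$ with $M_0[y(h-w)]>0$.
\end{lem}

\begin{proof}
\emph{The matrix $M_0$.} Let $p\in\W'_0+\R f'_1$ be the vector with $(h,y,v,\eta)=(2,-1,1,-1)$. At $p$, the variables $v,v',w,w'$ equal $1$, those of $\V_2$ equal $-1$, and $z'_\nu=-1-\nu$. The matrix $Z:=2p_2\circ p$ annihilates all arrow forms, and all products $x(h-x')$ with $x,x'$ in the same class. Furthermore,
\[
Z[v(h-w)]=\tfrac13,\qquad Z[x(h-w)]=-\tfrac23x(p)>0\quad\text{for $x$ in the class of }y.
\]
These values are unchanged if $v$ or $w$ is replaced by $v'$ or $w'$. The matrix $Y^*$ is positive on all remaining products; see \eqref{eq:Ystar}. Thus $M_0:=Z+CY^*$ is admissible. It is positive on every McCormick product except the products $x(h-x')$ within a class.

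\emph{Arrow equations.} For $f'_l$, start with $(f'_l)^2$. For the other directions, start with the matrices from Lemma~\ref{lem:second}. We make three corrections. Each added term has a factor among $p_2,f'_1,\dots,f'_{19}$. The matrices therefore continue to annihilate $G$ and the arrow forms of $\V_2$, and remain nonnegative on the products of $\V_2$.

First, we make the matrices annihilate $\Gamma_v$ and $\Gamma_w$. For the directions preceding $g_1$ this already holds, because $\alpha(f'_l)=0$ and because of the last assertion of Lemma~\ref{lem:second}. For $g_1$ and the later directions, add a combination of $p_2\circ g_1$ and $f'_1\circ g_1$. Their values on $(\Gamma_v,\Gamma_w)$ are the independent vectors $\alpha(g_1)(-1,-\frac23)$ and $\alpha(g_1)(0,1)$.

Second, we make the residual vanish at the nodes. By \eqref{eq:residual},
\begin{equation}\label{eq:fix}
\rho_{f'_a\circ f'_b}=-t^{a+b}\quad(0\le a<b\le19),\qquad \rho_{f'_a\circ f_1}=-t^a\varphi_9\quad(1\le a\le19).
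\end{equation}
These polynomials have no constant term. The first family realizes the degrees $1,\dots,37$, and the second the degrees $38,\dots,56$. The form $\alpha$ vanishes on all factors in \eqref{eq:fix}, so these terms annihilate $\Gamma_v$ and $\Gamma_w$. There are three cases.
\begin{itemize}
\item For $f'_l$ with $l\le18$, subtract $f'_{l-1}\circ f'_{l+1}$.
\item For $f'_{19}$, cancel $-t^{38}$ using $f'_1\circ f_1$ and the first family. This respects \eqref{eq:stair}, since $f_1$ is the next direction.
\item For a later direction, Lemma~\ref{lem:enforce} shows that $(\rho_M(\nu))_{\nu=1}^{57}$ is orthogonal to $(\mu_\nu)_{\nu=1}^{57}$. That hyperplane is spanned by the evaluations of $t,\dots,t^{56}$, so a combination of the terms in \eqref{eq:fix} cancels the residual at all nodes.
\end{itemize}

Third, add $2p_2\circ q$ with $q\in\W'_0$. Its values on the arrow forms of $v$ and $w$ are $(h-2v)(q)$ and $\frac23(h-2w)(q)$, which can be prescribed independently. It has zero residual and annihilates $\Gamma_v$ and $\Gamma_w$. For a suitable $q$, the matrix annihilates all arrow forms of $\V_3$. All three corrections preserve \eqref{eq:stair}.

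\emph{McCormick inequalities.} Adding $CM_0$ takes care of all products except $x(h-x')$ with $x,x'$ in one class. If both variables belong to $\V_2$, the value is already nonnegative.

Suppose that one of them is some $z'_\nu$. As in \eqref{eq:H1}, the matrix of $f'_1$ has value $\frac12(x(f'_1)-x'(f'_1))^2>0$ on this product.

For the pairs $v,v'$ and $w,w'$, the values are $\frac12M[\alpha^2\pm h\alpha]$ by \eqref{eq:product}. They vanish for the directions preceding $g_1$. For $g_1$ they equal $\frac12(\alpha(g_1)^2\pm\alpha(g_1))$, which is positive by Lemma~\ref{lem:lowrank}.

The matrix of $f'_1$ is therefore admissible. Adding a large multiple of it to every later matrix makes all matrices up to that of $g_1$ admissible. Adding a large multiple of the matrix of $g_1$ to the subsequent ones completes the proof.
\end{proof}

\subsection{Singularity degree of the construction}

\begin{prop}\label{prop:construction}
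Let $m\ge97$ and $r\ge m-34$. There are an integer matrix $A$ of rank $m$ and nullity $r$, with $P(A,0)=\{0\}$, and a set $U_0$ of $r-m+53$ variables such that
\[
\sd(\Rel_U(A,0))\ge r-1\qquad\text{for every }U\supseteq U_0.
\]
\end{prop}

\begin{proof}
Take $J:=m-97$ and $N:=r-m+44\ge10$. The model $\V_3$ has
\[
(N+7)+(2J+82)+61=m+r
\]
variables and dimension $(N+6)+(J+28)+20=r+1$. Also $|U_0|=N+9=r-m+53$. All choices defining the model can be made over $\mathbb Q$, so $A$ can be taken integral. The staircase of Lemma~\ref{lem:third} has length $\dim\V_3-3=r-2$. Lemma~\ref{lem:face} and the second part of Lemma~\ref{lem:stair} give the result.
\end{proof}

The staircase also limits the quality of error bounds.

\begin{cor}\label{cor:holder}
For $n\ge160$, there is a system of $97$ linear equations whose full SDP--RLT relaxation has no H\"older error bound on bounded sets with exponent greater than $1/(n-99)$.
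\end{cor}

\begin{proof}
Take $m=97$ above. Denote the staircase over $\W'_0$ by $\hat g_1,\dots,\hat g_d$, where $d=n-99$, and its matrices by $M_j$. Put $M_d:=\hat g_d^2$ and
\[
Y(\varepsilon):=Y^*+\sum_{j=1}^d\kappa_j\varepsilon^{2j}M_j,\qquad\kappa_j>0.
\]
Apply the congruence that fixes $\W'_0$ and sends $\hat g_j$ to $\varepsilon^{-j}\hat g_j$. By \eqref{eq:stair}, the transformed matrix converges, as $\varepsilon\downarrow0$, to
\[
Y^*+\sum_{j=1}^d\kappa_j\hat g_j^2+\sum_{j=1}^{d-1}\kappa_j\,q_j\circ\hat g_{j+1},\qquad q_j\in\W'_0+\spn\{\hat g_i:i<j\}.
\]
The leading principal block ending at $\hat g_j$ involves only $\kappa_1,\dots,\kappa_j$, and it involves $\kappa_j$ only in its last diagonal entry. Choosing the $\kappa_j$ successively large makes the limit positive definite on $\V_3$. Hence $Y(\varepsilon)\succeq0$ for small $\varepsilon$.

Rescale $Y(\varepsilon)$ so that $Y_{00}=1$. Only the term $M_d$ can violate a constraint, so all residuals are $O(\varepsilon^{2d})$. The coefficient of $\hat g_1^2$ is $\kappa_1\varepsilon^2+O(\varepsilon^4)$, whereas it is zero for every feasible matrix. The distance to feasibility is therefore $\Omega(\varepsilon^2)$.
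\end{proof}

\section{The sharp upper bounds}\label{sec:upper}

\subsection{Chains cut out by diagonal forms}

The next lemma is Hu's induction on row redundancy \cite[Section~5]{hu}. In the form given here it needs only a vector with no zero coordinate, rather than a binary point.

Let $p\in\R^E$ have no zero coordinate, and let $\emptyset\ne S\subseteq E$. Put
\[
\mathcal G_S:=\{q\in\R^E:q_S\in\R p_S\}.
\]
We identify $\mathcal G_S$ with a coordinate space by retaining the coordinates outside $S$ and one coordinate in $S$. Diagonal forms then restrict to diagonal forms on $\mathcal G_S$, and so do arbitrary quadratic forms in the coordinates of $S$. For a subspace $\X\ni p$, let $\dim_S\X$ be the dimension of its projection onto $\R^S$. Rank--nullity gives
\begin{align}
\dim\X&=\dim(\X\cap\mathcal G_S)+\dim_S\X-1,\label{eq:dim}\\
\codim_{\mathcal G_S}(\X\cap\mathcal G_S)&=\codim\X-|S|+\dim_S\X.\label{eq:codim}
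\end{align}

\begin{lem}\label{lem:diag}
Let $\X_0\supseteq\dots\supseteq\X_d\ni p$ be subspaces of $\R^E$. Suppose that each $\X_j$, $j\ge1$, is the zero set in $\X_{j-1}$ of a diagonal form that is nonnegative on $\X_{j-1}$. Then at most $\codim\X_0$ of the inclusions are strict.
\end{lem}

\begin{proof}
Use strong induction on $m:=\codim\X_0$. We may assume that $d\ge1$ and that all inclusions are strict. Let $S$ be the support of the first form, and put $a:=\dim_S\X_0$ and $b:=\dim_S\X_1\ge1$.

The projections of $\X_0$ and $\X_1$ onto $\R^S$ are orthogonal with respect to a nondegenerate form, so $a+b\le|S|$. Every vector of $\X_0$ that vanishes on $S$ lies in $\X_1$, so $\codim\X_1=m+a-b$. By \eqref{eq:codim},
\[
\codim_{\mathcal G_S}(\X_1\cap\mathcal G_S)=m+a-|S|\le m-b<m.
\]
This is impossible for $m=0$. For $m\ge1$, the induction hypothesis shows that the chain $\X_j\cap\mathcal G_S$, $j\ge1$, has at most $m-b$ strict inclusions. By \eqref{eq:dim}, each other step after the first lowers $\dim_S$, which can happen at most $b-1$ times. Thus $d\le1+(m-b)+(b-1)=m$.
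\end{proof}

\subsection{The upper bounds}

\begin{thm}\label{thm:upper}
Let $0<m=\rank(A)<n$ and $|U|=k$. If $\Rel_U(A,b)$ is feasible, then
\[
\sd(\Rel_U(A,b))\le\min\{m+k,\ n-m\}.
\]
If $U=[n]$, then moreover $\sd(\Rel_U(A,b))\le\max\{1,n-m-1\}$.
\end{thm}

\begin{proof}
Consider the greedy sequence. By Lemma~\ref{lem:greedy}(a), it suffices to bound its length $d$, and we may assume $d\ge2$. Put $S:=\{0\}\cup U$, and let $d'$ be the number of strict inclusions among $\X_0\supseteq\dots\supseteq\X_d$. By parts (b) and (d) of that lemma,
\begin{equation}\label{eq:cases}
d=d',\qquad\text{or}\qquad d=d'+1\ \text{ and }\ \dim_S\X_d\ge3.
\end{equation}

\emph{The nullity bound.} We have $d'\le r+1-\dim\X_d$. In the first case of \eqref{eq:cases} this gives $d\le r$, and in the second it gives $d\le r-1$.

\emph{The rank bound.} Use the coordinates $\sigma_0:=h$ and $\sigma_i:=2x_i-h$. This change does not affect $\dim_S$. The arrow forms become the diagonal forms $\frac14(\sigma_0^2-\sigma_i^2)$. A feasible $Y$ satisfies $Y[\sigma_i^2]=1$ for all $i$, so no $\sigma_i$ vanishes identically on $\X_d$. Hence $\X_d$ contains a vector $p$ with no zero coordinate.

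On $\V$, each $Q_j$ is a diagonal form plus a combination of products in $\Pi_U$, and these products involve only the coordinates in $S$. The chain $\X_j\cap\mathcal G_S$ therefore satisfies the hypotheses of Lemma~\ref{lem:diag} in $\mathcal G_S$. By \eqref{eq:codim}, it has at most $m$ strict inclusions. Equation \eqref{eq:dim} now gives
\[
d'\le m+(k+1)-\dim_S\X_d.
\]
In both cases of \eqref{eq:cases}, it follows that $d\le m+k$.

\emph{The full relaxation.} Let $U=[n]$, and suppose that $d=r\ge2$. The proof of the nullity bound shows that $\dim\X_d=1$ and $\dim\X_{d-1}=2$. The only feasible matrix then has rank one, so it is the lift of a binary point. Complementing variables is a congruence that preserves the arrow forms and permutes the McCormick products. We may therefore assume that
\[
\X_d=\R e_0,\qquad \X_{d-1}=\spn\{e_0,g\},\qquad h(g)=0.
\]
For $i\ne j$, let $Q$ be $-x_ix_j$ or $-x_i(x_i-x_j)$. Then $Q+\pi\equiv0$, where $\pi=x_ix_j$ or $\pi=x_i(h-x_j)$, respectively. Both $Q$ and $Q_{d-1}$ descend to $\X_{d-2}/\R e_0$. There $Q_{d-1}$ is positive semidefinite with kernel spanned by $g$. If $Q(g)>0$, then $CQ_{d-1}+Q\ge0$ on $\X_{d-2}$, which contradicts Lemma~\ref{lem:greedy}(c). Hence
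\[
x_i(g)x_j(g)\ge0,\qquad x_i(g)\bigl(x_i(g)-x_j(g)\bigr)\ge0\qquad\text{for all }i\ne j.
\]
All nonzero coordinates of $g$ are thus equal. After scaling $g$, the point $e_0+g\in\V$ is binary, so $(e_0+g)^2$ is feasible. This contradicts $\X_d=\R e_0$, and so $d\le r-1$.
\end{proof}

\subsection{Attainment}

\begin{cor}\label{cor:full}
If $0<m<n$ and $m\ge\min\{97,n-m-1\}$, then
\[
s(n,m,n)=\max\{1,n-m-1\}.
\]
\end{cor}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. If $r=1$, any homogeneous system of rank $m$ attains it, because Slater's condition fails. If $2\le r\le m+1$, use Proposition~\ref{prop:vandermonde}. If $r\ge m+2$, then $m\ge97$ and Proposition~\ref{prop:construction} applies.
\end{proof}

\begin{cor}\label{cor:partial}
If $97\le m<n$ and $0\le k\le n$, then
\[
s(n,m,k)\ge\min\{m+k-54,\ n-m-1\}.
\]
\end{cor}

\begin{proof}
We may assume $r\ge2$. Put $r':=\min\{r,\max\{m+1,m+k-53\}\}$, and note that $k\le m+r'$. If $r'\le m+1$, apply Proposition~\ref{prop:vandermonde}. Otherwise $r'-m+53\le k$, and we apply Proposition~\ref{prop:construction}. In both cases we obtain a relaxation with rank $m$, nullity $r'$, $|U|=k$, and singularity degree at least $r'-1$.

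Append $r-r'$ zero columns to $A$, leaving $U$ unchanged. Feasible matrices of the original system extend by zeros, and those of the enlarged system project to feasible matrices of the original one. Setting the appended coordinates to zero therefore takes the new minimal face to the old one. It also takes certificates to certificates. Hence the singularity degree does not decrease.
\end{proof}

\begin{cor}
For $n\ge3$ and $0\le k\le n$,
\[
\frac{n+k}2-98\le\max_m s(n,m,k)\le\frac{n+k}2,\qquad n-98\le\max_m s(n,m,n)\le n-2.
\]
\end{cor}

\begin{proof}
For $m=0$, the average of the lifts of all binary points is strictly feasible. For $m=n$, Lemma~\ref{lem:greedy}(a) and (b) give degree at most one. The upper bounds now follow from Theorem~\ref{thm:upper}. The lower bounds are trivial for $n\le98$. For $n\ge99$, take $m=\max\{97,\lceil(n-k)/2\rceil\}$ in Corollary~\ref{cor:partial}.
\end{proof}

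\section{Conclusion}

The bound $\min\{m,n-m\}$ for equality-generated relaxations is the case $k=0$ of the bound $\min\{m+k,n-m\}$, which holds whenever the relaxation is feasible. For the full SDP--RLT relaxation and $m\ge97$, the worst-case singularity degree depends only on the nullity and equals $\max\{1,n-m-1\}$. Having few equations thus no longer limits degeneracy once all McCormick inequalities are imposed.

We have not tried to minimize the constant $97$. The exact value of $s(n,m,n)$ for $1\le m<\min\{97,n-m-1\}$ remains open, as does the additive constant in the worst case $n-O(1)$.

\end{document}
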